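# Particle-Budget Limits for Many Exact Counts in a Diffusive Multiuser Network

Claude

*Autonomous unpublished manuscript*

**Abstract—** A shared receiver can recover the exact sum of $K$ binary inputs with a particle budget quadratic in $K$. In this paper, we ask what it costs to recover a separate exact sum for each of $q$ equal groups within the same symbol interval. We consider independent equiprobable inputs, diffusion from equidistant transmitters to an absorbing sphere, no feedback, a fixed symbol duration and error target, and $q\to\infty$. When all arrival times are observed and $\ln(K/q)\ge b\sqrt q/3$, the minimum budget is $K^2\exp[(2/3+o(1))b\sqrt q]$, where $b$ is an explicit channel constant. We also determine the exponent for all smaller group sizes. The budget is polynomial in $K$ exactly when $q=O(\ln^2K)$, and its growth law changes form at $K^4$. Recovering every input bit costs $\exp[(1+o(1))(6b^2K\ln2)^{1/3}]$ particles. The lower bounds are strong converses for arbitrary release rules and decoders, and a scheme with overlapping group signatures attains them. For $q=O(\ln^2K)$, we also find the polynomial exponent when the receiver uses a number of counting intervals proportional to $q$. In that range, $q$ intervals attain the same exponent as all arrival times.

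## I. Introduction

A sensing network often has to report where its positive observations occur, as well as how many there are. The devices may be divided into groups by region or by the quantity they sense, and the receiver then needs one count per group. If all devices release the same type of particle and are equally far from the receiver, an arrival does not show which group produced it.

Zhang and Akan [1] studied the particle budget for one exact count. They proved that $K$ transmitters need $\Theta(K^2)$ particles at a fixed deadline, even if every arrival time is observed. Their groupwise on–off keying counting (GOC) scheme recovers more than the total, since it estimates each group sum before adding the estimates. This suggests a question that we have not found in the literature: how many exact counts fit in one symbol interval, and at what cost?

The bounds in [1] leave a wide gap for this question. With $q$ groups, their lower bound remains $\Omega(K^2)$. With deadline $T$ and diffusion time $\tau$, the budget guaranteed by the GOC error bound is $K^2\exp[(2+o(1))\tau q/T]$. This is polynomial in $K$ only for $q=O(\ln K)$.

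Point-to-point results give discrete-time scaling laws [2] and polylogarithmic capacity lower bounds for simultaneous releases [3]. Computation codes [4] and type-based multiple access [5] use the addition performed by a shared channel, and molecular schemes for arithmetic have also been proposed [6]. These works do not determine the cost of exact group counts under diffusion, where the particles of all transmitters add to the noise that masks each bit.

Several of our tools have earlier sources. From [1] we take the ideas of fixing both release lists and hiding a subset of the inputs. Counting the distinguishable outputs of a smoothing channel is classical [7]. Our comparison with a Poisson process combines the Charlier–Parseval method [8] with a spectral argument like that of Han and Niles-Weed [9]. Related comparisons give converses for permutation channels [9], [10]. The inversion of diffusion by Gevrey functions comes from motion planning for the heat equation [11].

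We use the diffusion model of [1] with independent equiprobable bits, equal groups, and a fixed deadline and error target. The number of groups tends to infinity. All results hold both for a maximum budget and for an expected budget. We prove the following.

1. **A sharp threshold for group counts.** For a growing number of counting intervals, or for all arrival times, we give one explicit inequality for each number of hidden transmitters per group. If all hold with a fixed relative margin, the error probability can be made to vanish. If one fails by such a margin, it tends to one for every scheme.

2. **The cost of $q$ counts from all arrival times.** We determine the logarithm of the ratio of the minimum budget to $K^2$, with its leading constant, for every group size. For sufficiently large groups it is proportional to $\sqrt q$. A polynomial budget therefore supports order $\ln^2K$ counts and no more.

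3. **Tradeoffs at polynomial budgets.** For $q=O(\ln^2K)$, we find the exact polynomial exponent when the number of counting intervals per group has a positive or infinite limit. With at least one interval per group, the exponent changes form at $K^4$. Below this point, the constraint from the entropy of the whole count vector is not tight.

Section II describes the model. Section III proves the strong converse, and Section IV gives the matching scheme. Section V derives the resource tradeoffs, which Section VI evaluates and discusses.

## II. Groups, Budgets, and Receiver Observations

### A. Release rules and group counts

The network has $K=qn$ transmitters, divided into $q$ known groups of size $n$. The input bits $W_i$ are independent and equiprobable. Transmitter $i$ chooses a finite list of release times in $[0,T]$ from a distribution that depends only on $W_i$. Given the inputs, the lists are independent.

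If transmitter $i$ never releases more than $N_i$ particles, the particle budget is $N_{\rm tot}=\sum_iN_i$. The expected total number released is $B\le N_{\rm tot}$.

Let $U_g$ be the sum of the bits in group $g$. The receiver estimates $\boldsymbol U=(U_1,\ldots,U_q)$, and $P_{\rm e}=\Pr\{\widehat{\boldsymbol U}\ne\boldsymbol U\}$. The case $q=1$ is the problem of [1], and $q=K$ asks for every bit.

### B. Diffusive arrivals and receiver observations

The transmitters lie at distance $r_0$ from the center of an absorbing sphere of radius $r_{\rm r}<r_0$. Particles diffuse independently with coefficient $D$. Put $p=r_{\rm r}/r_0$ and $\tau=(r_0-r_{\rm r})^2/(4D)$. A particle is never absorbed with probability $1-p$. The delay density [12] vanishes for $t\le0$ and satisfies

$$
f(t)=p\sqrt{\tau/\pi}\;t^{-3/2}e^{-\tau/t}\quad(t>0),\qquad
\int_0^\infty f(t)e^{-zt}dt=p\,e^{-2\sqrt{\tau z}}\quad(\operatorname{Re}z\ge0).
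\tag{1}
$$

Its Fourier transform therefore has modulus $pe^{-\sqrt{2\tau|\omega|}}$. As noted in [1], $(\ln f)'\ge-9/(16\tau)$ on $(0,\infty)$. Hence

$$
f(t')\ge\alpha f(t)\quad\text{for }t\le t'\le t+T,\qquad \alpha=e^{-9T/(16\tau)}.
\tag{2}
$$

The receiver observes the numbers of arrivals in $M$ predetermined intervals that partition $(0,T]$. We write $M=\infty$ when it observes all arrival times in $(0,T]$, and statements for $M\to\infty$ include this case.

For fixed $\epsilon\in(0,1)$, let $N^\star_\epsilon$ and $B^\star_\epsilon$ be the infima of $N_{\rm tot}$ and $B$ over all release rules, interval boundaries, and decoders with $P_{\rm e}\le\epsilon$. The parameters $T,\tau,p$ are fixed, and we set

$$
b=\sqrt{8\pi\tau/T}.
\tag{3}
$$

Positive constants $c,C$ may depend on these parameters and on an auxiliary constant $\zeta$. Constants written $C_b$ depend only on $b$.

### C. Count entropy and available modes

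Let $H_\ell$ be the entropy of $\operatorname{Bin}(\ell,1/2)$ in nats, with $H_0=0$. The increment $H_\ell-H_{\ell-1}$ equals $I(W_1;W_1+\cdots+W_\ell)$. By data processing, $H_\ell$ is increasing and concave.

The largest binomial mass $\beta_\ell$ lies between $1/(2\sqrt\ell)$ and $1/\sqrt\ell$, and the mass $\pi_\ell(u)$ is at most $C\ell^{-1/2}e^{-(u-\ell/2)^2/\ell}$. For $u\sim\pi_\ell$, the variable $X=\ln(\beta_\ell/\pi_\ell(u))\ge0$ thus satisfies $\mathbb Ee^{X/2}\le C$. Its mean and variance are bounded uniformly in $\ell$. It follows that

$$
\max\{\ln2,\tfrac12\ln\ell\}\le H_\ell\le\tfrac12\ln\ell+C,\qquad\ell\ge1.
\tag{4}
$$

If $\boldsymbol V$ has $q$ independent $\operatorname{Bin}(\ell_g,1/2)$ coordinates and mass function $\pi$, Chebyshev's inequality gives

$$
\Pr\Big\{\Big|\ln\pi(\boldsymbol V)+\sum_gH_{\ell_g}\Big|>q^{2/3}\Big\}\le Cq^{-1/3}.
\tag{5}
$$

For a budget $N\ge K^2$, define

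$$
y_\ell=\ln\frac{N\ell}{K^2},\qquad
\Psi_M(y)=\frac12\int_0^M[y-b\sqrt k]_+\,dk=\max_{0\le m\le M}\Big(\frac{ym}2-\frac{bm^{3/2}}3\Big).
\tag{6}
$$

The motivation is as follows. If $\ell$ bits per group are unknown, their signal-to-noise ratio is about $e^{y_\ell}$. Diffusion reduces this ratio by about $e^{-b\sqrt k}$ in the $k$th real Fourier mode, and $\Psi_M$ adds the information in the first $M$ modes.

The function $\Psi_M(y)$ is nondecreasing and concave in $M$, and $0\le\partial_y\Psi_M(y)\le y^2/(2b^2)$. For $a\ge1$, direct calculation gives

$$
\begin{gathered}
\frac y6\min\Big\{M,\frac{y^2}{b^2}\Big\}\le\Psi_M(y)\le\Psi_\infty(y)=\frac{y^3}{6b^2},\\
\Psi_M(ay)\le a^3\Psi_M(y),\qquad\Psi_{aM}(y)\le a\Psi_M(y).
\end{gathered}
\tag{7}
$$

## III. Particle-budget limits for group counts

A release rule may use exact particle numbers, unequal budgets, and quiet periods. The lower bound must allow for all three. We first replace the arrivals by a Poisson process, and then count the distinguishable signals on short windows.

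### A. Comparing arrivals with a Poisson process

We identify a release list with its counting measure $x$. Its arrival intensity is $x*f$.

**Lemma 1 (Poisson comparison).** *For any finite list $x$ in $[0,T]$, let $\mathsf P$ be the law of its arrival record on $(0,T]$. Let $\mathsf Q$ be the Poisson process law on $(0,T]$ with intensity $x*f$. Every event $\mathcal E$ satisfies*

$$
\mathsf P(\mathcal E)^2\le e^{T\|f\|_\infty/(1-p)}\,\mathsf Q(\mathcal E).
$$

*Proof.* First consider the counts $Y_v$ in a finite interval partition. Let $f_{jv}$ be the probability that particle $j$ arrives in interval $v$. Put $\lambda_v=\sum_jf_{jv}$, and omit intervals with $\lambda_v=0$.

The generating function of the Charlier polynomials is $e_\phi=\prod_v(1+\phi_v)^{Y_v}e^{-\lambda_v\phi_v}$. It satisfies $\mathbb E_{\mathsf Q}[e_\phi e_\psi]=\exp(\sum_v\lambda_v\phi_v\psi_v)$ and

$$
G(\phi):=\mathbb E_{\mathsf P}e_\phi=\prod_j(1+z_j)e^{-z_j},\qquad z_j=\sum_vf_{jv}\phi_v .
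$$

Write $G(\phi)=\sum_{\boldsymbol k}G_{\boldsymbol k}\phi^{\boldsymbol k}$ with multi-indices $\boldsymbol k$. For the laws of the counts, Parseval's identity gives

$$
\mathbb E_{\mathsf Q}\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^2=\sum_{\boldsymbol k}|G_{\boldsymbol k}|^2\frac{\boldsymbol k!}{\lambda^{\boldsymbol k}}=\mathbb E|G(\phi)|^2,
$$

where the $\phi_v$ are now independent circular complex Gaussians of variance $1/\lambda_v$.

The vector $z$ has covariance $A_{jk}=\sum_vf_{jv}f_{kv}/\lambda_v$. This matrix has nonnegative entries and row sums at most $p$, so its eigenvalues lie in $[0,p]$. Also, $\operatorname{tr}A\le\sum_v\max_jf_{jv}\le T\|f\|_\infty$. Since $|(1+z)e^{-z}|^2\le e^{|z|^2}$,

$$
\mathbb E|G(\phi)|^2\le\det(I-A)^{-1}\le e^{\operatorname{tr}A/(1-p)}.
$$

Cauchy–Schwarz proves the claim for events determined by a finite partition. The monotone class theorem extends it to all events. ∎

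Two Poisson processes with intensities $\lambda,\lambda'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$. Their total variation distance therefore satisfies

$$
\mathrm{TV}\le\|\sqrt\lambda-\sqrt{\lambda'}\|_2 .
\tag{8}
$$

The same bound holds for vectors of independent Poisson counts.

### B. Arrival intensities on a short window

Suppose that one compact interval lies in the interior of another. There is a smooth cutoff $\chi$ that equals one on the first, is supported in the second, and satisfies $\|\chi^{(m)}\|_\infty\le C^{m+1}m^{3m/2}$ for $m\ge1$ [13, Secs. 1.3–1.4]. Repeated integration by parts gives $|\widehat\chi(\omega)|\le Ce^{-c|\omega|^{2/3}}$. The square root is subadditive, so for either sign

$$
\int|\widehat\chi(\omega-\omega')|\,e^{\pm\sqrt{2\tau|\omega'|}}\,d\omega'\le Ce^{\pm\sqrt{2\tau|\omega|}}.
\tag{9}
$$

**Lemma 2 (Approximation on a window).** *Fix $\zeta>0$ and put $\kappa=\zeta(1+\zeta)^2$. For every interval $I$ of length at most $\zeta T$ and every integer $k\ge0$, there is a subspace $\mathcal V_k\subset L^2(I)$ of dimension at most $k$ such that*

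$$
\operatorname{dist}^2(x*f,\mathcal V_k)\le C\|x\|^2e^{-b\sqrt{k/\kappa}}
$$

*for all finite signed measures $x$. Here $\|x\|$ is the total variation norm.*

*Proof.* We may assume that $I$ has length $\zeta T$. Take a cutoff equal to one on $I$ and supported in the concentric interval of length $(1+\zeta)\zeta T$. Expand $\chi\cdot(x*f)$ in a Fourier series on the larger interval. By (1) and (9), its $m$th coefficient has squared modulus at most

$$
C\|x\|^2\exp\Big(-b\sqrt{2|m|/[\zeta(1+\zeta)]}\Big).
$$

Let $\mathcal V_k$ consist of the real trigonometric polynomials with $|m|<k/2$, restricted to $I$. Summing the omitted terms and using $\kappa>\zeta(1+\zeta)$ proves the bound. ∎

### C. Hidden-subset analysis and the strong converse

**Theorem 1 (Strong converse).** *Fix $\delta\in(0,1)$. Let $q\to\infty$ and $M\to\infty$, with arbitrary $n\ge1$ and $N\ge K^2$. Suppose that each network in the sequence has an $\ell\in\{1,\ldots,n\}$ with*

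$$
qH_\ell\ge(1+\delta)\Psi_M(y_\ell).
\tag{10}
$$

*Then $P_{\rm e}\to1$ for all release rules with $B\le N$, all interval boundaries, and all decoders.*

*Proof.* Increase $N$ until equality holds in (10), and write $y=y_\ell$. By (4), (7), and $N\ge K^2$,

$$
y\to\infty,\qquad q=O(y^3),\qquad\ell\le e^y.
\tag{11}
$$

Fix a small $\zeta\le1/2$ with $1/\zeta$ an integer. Its value is chosen at the end.

*1) Fixing the release lists.* Sample the lists $x_{i,0},x_{i,1}$ for both inputs of every transmitter, independently of the actual bits, and reveal them. Put $x_i=x_{i,0}+x_{i,1}$. Since $\mathbb E\sum_i\|x_i\|=2B$, we have $\sum_i\|x_i\|\le yN$ except with probability $2/y$.

Fix such lists, and set $\lambda_{i,w}=x_{i,w}*f$ and $\lambda_{\boldsymbol W}=\sum_i\lambda_{i,W_i}$. We may take the decoder to be deterministic. By Lemma 1 and Jensen's inequality, it suffices to show that its success probability tends to zero when the arrivals are Poisson with intensity $\lambda_{\boldsymbol W}$. All estimates below are uniform in the fixed lists.

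*2) Intensity levels and observation windows.* Let $\Lambda_i(t)=\max_{0\le s\le t}(x_i*f)(s)$. Put $\eta=\zeta^2/9$ and $r=\lceil\eta K\rceil$. Let $L(t)$ be the $r$th largest of the values $\Lambda_i(t)$. This function is continuous and nondecreasing, with $L(0)=0$.

Set $L_*=K/(yq^2\ell^2)$. From $\Lambda_i\le\|f\|_\infty\|x_i\|$ and (11), for large $y$,

$$
L(t)\le CyN/K\le L_*e^{5y/2}.
\tag{12}
$$

Let $s_0$ be the first time in $[0,T]$ at which $L=L_*$, or $T$ if there is none. Define later times according to the number of counting intervals.

- **Case A, $M\ge\sqrt\zeta\,y^2$.** Put $s_j=s_0+j\zeta T$.
- **Case B, $M<\sqrt\zeta\,y^2$.** Let $s_j$ be the first time in $[0,T]$ at which $L=L_*e^{j\zeta y}$, or $T$ if there is none.

Let $J$ be the first index with $s_J\ge T$. Then $J\le1/\zeta$ in Case A, and $J\le3/\zeta$ in Case B by (12). Write $L_j=L(s_j)$, and let $I_j=(s_{j-1},s_j]\cap(0,T]$ for $1\le j\le J$. We have $L_0\le L_*$, with equality if $J\ge1$.

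For $0\le j\le J+1$, let $\mathcal T_j$ be a set of $r$ transmitters with the largest values of $\Lambda_i(s_j)$.

*3) Choosing the hidden transmitters.* Let $\boldsymbol W^{(i)}$ be the input with bit $i$ flipped, and define

$$
d_i=\mathbb E\int_0^{s_0}\big(\sqrt{\lambda_{\boldsymbol W}}-\sqrt{\lambda_{\boldsymbol W^{(i)}}}\big)^2dt.
$$

For $u,a_0,a_1\ge0$, we have $(\sqrt{u+a_0}-\sqrt{u+a_1})^2\le\sum_wa_w^2/(u+a_w)$, where $0/0=0$. If $i\notin\mathcal T_0$, then $\lambda_{i,w}\le L_*$ on $[0,s_0]$. Averaging over the fair bit $W_i$, as in [1, Eq. (9)], gives

$$
\sum_{i\notin\mathcal T_0}d_i\le2\,\mathbb E\int_0^{s_0}\sum_{i\notin\mathcal T_0}\frac{\lambda_{i,W_i}^2}{\lambda_{\boldsymbol W}}\,dt\le2TL_*.
$$

Exclude all members of the sets $\mathcal T_j$, and all other transmitters with $d_i>2TL_*/(\eta K)$. For large $K$, at most $(J+2)r+\eta K\le\zeta K$ transmitters are excluded.

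If $n_g$ transmitters remain in group $g$, select $\ell_g=\lceil\ell n_g/n\rceil\le\min\{\ell,n_g\}$ of them. Call the selected set $\mathcal A$, and reveal all bits outside it. By concavity of $H_\ell$,

$$
|\mathcal A|\le q\ell,\qquad\sum_gH_{\ell_g}\ge\sum_g\frac{\ell_g}{\ell}H_\ell\ge(1-\zeta)qH_\ell.
\tag{13}
$$

Resample the hidden bits one at a time. Every intermediate input is uniform, so the expected total change in $\sqrt\lambda$, measured in $L^2(0,s_0)$, is at most $\sum_{i\in\mathcal A}\sqrt{d_i}\le Cy^{-1/2}$. Some fixed value of the resampled bits does at least as well. Let $\boldsymbol W^\circ$ be $\boldsymbol W$ with its hidden bits replaced by this value. Then

$$
\mathbb E\,\big\|\sqrt{\lambda_{\boldsymbol W}}-\sqrt{\lambda_{\boldsymbol W^\circ}}\big\|_{L^2(0,s_0)}\le Cy^{-1/2}.
\tag{14}
$$

*4) Background and signal on the later windows.* By (2), each member of $\mathcal T_{j-1}$ has an input value for which its intensity is at least $\alpha L_{j-1}/2$ throughout $I_j$. With probability tending to one, at least $r/3$ members take such a value, for every $j$. Call this event $\mathcal G$. It depends only on revealed bits. On $\mathcal G$, every value of the hidden bits gives

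$$
\lambda_{\boldsymbol W}\ge\nu_j:=\alpha rL_{j-1}/6\quad\text{on }I_j.
$$

Refine the receiver's partition at $s_0,\ldots,s_{J-1}$, which can only help it. Let $I_j$ contain $M_j$ counting intervals, so that $\sum_jM_j\le M+J$. Let $\Pi_j$ be the orthogonal projection of $L^2(I_j)$ onto the functions constant on these intervals. For $M=\infty$, take $M_j=\infty$ and let $\Pi_j$ be the identity. Define

$$
\xi_j=\nu_j^{-1/2}\,\Pi_j\sum_{i\in\mathcal A}(W_i-\tfrac12)(\lambda_{i,1}-\lambda_{i,0}).
$$

Suppose that two hidden inputs give the values $\xi_j$ and $\xi_j'$. On $\mathcal G$, (8) shows that their observation laws on $I_j$ satisfy

$$
\mathrm{TV}\le\|\xi_j-\xi_j'\|_2.
\tag{15}
$$

Let $R_j(k)$ be the sum of the covariance eigenvalues of $\xi_j$ after the $k$ largest. It equals the smallest mean squared distance from $\xi_j$ to a subspace of dimension at most $k$.

In Case A, only releases in $[0,s_j]$ affect $I_j$. For $i\in\mathcal A$,

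$$
x_i([0,s_j])\min_{[\zeta T,2T]}f\le\Lambda_i(s_{j+1})\le L_{j+1}.
$$

Put $\Delta_j=\ln(L_{j+1}/L_{j-1})\ge0$. By (12), $\sum_j\Delta_j\le5y$. Independence of the bits, Lemma 2, and (12) yield

$$
R_j(k)\le\frac{Cq\ell L_{j+1}^2}{KL_{j-1}}\,e^{-b\sqrt{k/\kappa}}\le Cqy\,e^{y+\Delta_j-b\sqrt{k/\kappa}}.
$$

In Case B, each hidden intensity is at most $L_j\le e^{\zeta y}L_{j-1}$ on $I_j$. Hence

$$
R_j(k)\le R_j(0)\le\frac{Cq\ell L_j^2}{KL_{j-1}}\le Cqy\,e^{(1+\zeta)y}.
$$

Since $q=O(y^3)$, both cases give, for large $y$,

$$
R_j(k)\le y^{-10}e^{z_j-\beta\sqrt k},\qquad
(z_j,\beta)=\begin{cases}((1+\zeta)y+\Delta_j,\ b/\sqrt\kappa)&\text{in Case A},\\ ((1+2\zeta)y,\ 0)&\text{in Case B}.\end{cases}
\tag{16}
$$

*5) Counting distinguishable signals.* Set $k_j=\min\{M_j,\lceil z_j^2/\beta^2\rceil\}$ in Case A and $k_j=M_j$ in Case B. In both cases, $k_j=O(y^2)$ and $R_j(k_j)\le y^{-10}$.

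Expand $\xi_j$ in an orthonormal covariance eigenbasis, ordered by decreasing eigenvalue. Call a hidden input *regular* if, for every $j$, its coordinates satisfy

$$
|\xi_{j,k+1}|\le y^{-3}e^{(z_j-\beta\sqrt k)/2},\qquad0\le k<k_j,
$$

and the rest of $\xi_j$ has norm at most $1/y$. By (16) and Chebyshev's inequality, the hidden input is regular with probability $1-O(y^{-2})$.

Label each regular input by rounding these $k_j$ coordinates, for all $j$, to the nearest multiples of $y^{-2}$. Two regular inputs with the same label satisfy $\|\xi_j-\xi'_j\|_2=O(1/y)$.

Rounding a number in $[-a,a]$ to the nearest integer gives at most $\max\{1,6a\}$ values. For $y\ge6$, the number $S$ of labels therefore obeys

$$
\ln S\le\frac12\sum_{j=1}^J\sum_{k=0}^{k_j-1}(z_j-\beta\sqrt k).
$$

In Case A, comparison with an integral bounds this by $O(y)+\sum_j\kappa\Psi_{M_j/\kappa}(z_j)$. Since $z_j\le7y$, replacing each $z_j$ by $(1+\zeta)y$ changes the sum by at most

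$$
\kappa\sum_j\Delta_j\frac{(7y)^2}{2b^2}\le C_b\zeta y^3.
$$

Add terms with $M_j=0$ until there are exactly $1/\zeta$ terms. Concavity in $M$ then gives

$$
\ln S\le(1+\zeta)^2\Psi_{M+J}\big((1+\zeta)y\big)+C_b\zeta y^3+O(y).
$$

For small $\zeta$, (7) also gives $\Psi_M(y)\ge\sqrt\zeta\,y^3/6$ in this case.

In Case B, $\ln S\le(M+J)(1+2\zeta)y/2$, whereas (6) gives $\Psi_M(y)\ge(1-b\zeta^{1/4})My/2$.

Since $J$ is bounded and $M\to\infty$, (7) shows that in either case

$$
\ln S\le\big(1+C_b\zeta^{1/4}+o(1)\big)\Psi_M(y).
\tag{17}
$$

*6) Recovering the hidden counts.* Choose one regular representative for each label. Replace the observation on $(0,s_0]$ by one generated from $\boldsymbol W^\circ$. Generate the later observations from the revealed bits and the representative of the true label.

Poisson observations on disjoint windows are independent. By (8), (14), and (15), the replacement changes the success probability by $o(1)$. This includes the probability that $\mathcal G$ or regularity fails.

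Now fix the revealed bits and the randomness used to generate the observations. The decoder can produce at most $S$ different vectors of hidden counts. By (5) and (13), its success probability is at most

$$
o(1)+S\exp\big[-(1-\zeta)qH_\ell+q^{2/3}\big].
$$

Choose $\zeta$ so that $1+C_b\zeta^{1/4}<(1-\zeta)(1+\delta)$. By (10) and (17), the bound tends to zero. ∎

## IV. Group-signature counting with delayed arrivals

In the scheme below, all groups transmit throughout the symbol interval. Members of a group share one signature, so the mean received signal depends only on $\boldsymbol U$. The release profiles compensate for delayed arrivals in advance.

### A. Release profiles for sinusoidal arrivals

Fix a small $\zeta\in(0,1/3)$. Put $I=[\zeta T,(1-\zeta)T]$, $T'=(1-2\zeta)T$, and $b'=b/\sqrt{1-2\zeta}$.

**Lemma 3 (Causal inversion).** *For every sinusoid $e(t)=\cos(\omega t+\varphi)$, there is a real function $h$ that vanishes for $t<0$ and satisfies $h*f=e$ on $I$ and $\|h\|_\infty\le Ce^{\sqrt{2\tau|\omega|}}$.*

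*Proof.* Take a cutoff $\chi$ equal to one on $I$ and supported in $[0,T]$. Let $G$ be the Laplace transform of $\chi e$. Integration by parts gives $|G(z)|\le C_\omega e^{-c_\omega|z|^{2/3}}$ on $\operatorname{Re}z\ge0$. We can therefore define

$$
h(t)=\frac1{2\pi\mathrm i\,p}\int_{\operatorname{Re}z=0}G(z)\,e^{2\sqrt{\tau z}+zt}\,dz.
$$

Conjugate symmetry makes $h$ real. Closing the contour to the right gives $h(t)=0$ for $t<0$. By (1), $h*f=\chi e$. The Fourier transform of $\chi e$ is a combination of the translates of $\widehat\chi$ by $\pm\omega$, so (9) gives the bound on $h$. ∎

### B. Transmission and decoding

Let $d$ be the largest even integer not exceeding $\min\{M-3,\ y_n^2/b^2+2\}$. Divide $I$ into $d+1$ equal counting intervals. Together with the two outer intervals, this uses at most $M$ intervals.

Let $e_1,\ldots,e_d$ be the cosines and sines of frequencies $2\pi m/T'$, $1\le m\le d/2$, in order of frequency. The frequency of $e_k$ is at most $\pi(k+1)/T'$. Lemma 3 gives profiles $h_k$ with $\|h_k\|_\infty\le C_1e^{b'\sqrt k/2}$. Put

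$$
a_k=\frac{e^{-b'\sqrt k/2}}{2C_1k^2}.
$$

Group $g$ has signature coefficients $c_{gk}\in[-1,1]$, and we write $\boldsymbol c_k=(c_{1k},\ldots,c_{qk})$. Each transmitter holds $\lfloor N/K\rfloor$ particles. A transmitter in group $g$ with input $w$ releases each of them independently, with time density

$$
\frac1{2T}\Big[1+w\sum_{k=1}^dc_{gk}a_kh_k(t)\Big],\qquad0\le t\le T.
$$

This density lies between $0$ and $1/T$. With the remaining probability, the particle is not released. Thus $N_{\rm tot}\le N$.

Values of $h_k$ after $T$ do not affect earlier arrivals. The arrival intensity on $I$ is therefore a known baseline plus

$$
\frac{\lfloor N/K\rfloor}{2T}\sum_ka_k\langle\boldsymbol c_k,\boldsymbol U\rangle e_k(t).
$$

The receiver weights each interval count in $I$ by the value of $e_k$ at that interval's midpoint. It adds the weighted counts and subtracts the baseline mean, obtaining $Z_k$.

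The sampled sinusoids are orthogonal, each with squared norm $(d+1)/2$. Averaging over a counting interval multiplies frequency $m$ by $\sin u/u\ge2/\pi$, where $u=\pi m/(d+1)$. Each particle contributes an independent term of modulus at most one. Consequently,

$$
\begin{gathered}
\mathbb E[Z_k\mid\boldsymbol W]=A_k\langle\boldsymbol c_k,\boldsymbol U\rangle,\qquad
\operatorname{Var}(Z_k\mid\boldsymbol W)\le N,\\
A_k\ge\frac{cN}{Kk^2}\,e^{-b'\sqrt k/2},
\end{gathered}
\tag{18}
$$

with known gains $A_k$.

Let $\mathcal S$ be the set of count vectors with probability at least $e^{-qH_n-q^{2/3}}$. The receiver outputs $\boldsymbol u$ if it is the unique member of $\mathcal S$ with

$$
|Z_k-A_k\langle\boldsymbol c_k,\boldsymbol u\rangle|\le ky_1\sqrt N,\qquad1\le k\le d.
\tag{19}
$$

Otherwise it outputs a fixed vector.

### C. Error analysis

**Theorem 2 (Achievability).** *Fix $\delta\in(0,1)$. Let $q\to\infty$ and $M\to\infty$, with arbitrary $n\ge1$ and $N\ge K^2$. Suppose that*

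$$
(1+\delta)qH_\ell\le\Psi_M(y_\ell)\qquad\text{for all }1\le\ell\le n.
\tag{20}
$$

*Then, for a sufficiently small fixed $\zeta$, there are signatures for which $P_{\rm e}\to0$.*

*Proof.* Condition (20) at $\ell=1$ gives $y_1\to\infty$. By (5), (18), and Chebyshev's inequality, the true vector belongs to $\mathcal S$ and satisfies (19), except with probability at most $Cq^{-1/3}+2y_1^{-2}$. This holds for every choice of signatures.

If a second vector $\boldsymbol U+\boldsymbol v$ also satisfies (19), then

$$
|\langle\boldsymbol c_k,\boldsymbol v\rangle|\le2ky_1\sqrt N/A_k\qquad\text{for all }k\le d.
\tag{21}
$$

Draw the $c_{gk}$ independently and uniformly from $[-1,1]$. The density of $\langle\boldsymbol c_k,\boldsymbol v\rangle$ is at most $1/(2\|\boldsymbol v\|_\infty)$. Suppose that $\|\boldsymbol v\|_\infty\ge\sqrt\ell/3$, where $1\le\ell\le n$. By (18), the $k$th inequality in (21) has probability at most

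$$
Ck^3y_1\,e^{-(y_\ell-b'\sqrt k)/2}.
$$

For $k\le y_\ell^2/b^2$, the prefactor is at most $e^{\zeta y_\ell/2}$ once $y_1$ is large. Moreover,

$$
[(1-\zeta)y_\ell-b'\sqrt k]_+\ge[(1-3\zeta)y_\ell-b\sqrt k]_+ .
$$

The inequalities in (21) are independent across $k$. Since $d+1\ge\min\{M-4,y_n^2/b^2\}$,

$$
\begin{aligned}
-\ln\Pr\{(21)\}&\ge\frac12\sum_{k=1}^d[(1-3\zeta)y_\ell-b\sqrt k]_+\\
&\ge\Psi_{M-4}\big((1-3\zeta)y_\ell\big)-y_\ell/2\\
&\ge\big[(1-3\zeta)^3-o(1)\big]\Psi_M(y_\ell)\ \ge\ (1+\delta/2)\,qH_\ell .
\end{aligned}
\tag{22}
$$

The last line uses (7), then (20) with small $\zeta$. The $o(1)$ term is uniform in $\ell$.

Group the competitors by the integer $R=\|\boldsymbol v\|_\infty\ge1$. If $(2R+1)^2\le n$, apply (22) with $\ell=(2R+1)^2$. By (4), there are at most $(2R+1)^q\le e^{qH_\ell}$ such competitors.

Every remaining competitor has $R\ge\sqrt n/3$, and there are at most $|\mathcal S|\le e^{qH_n+q^{2/3}}$ of them. For these, apply (22) with $\ell=n$. The probability that any competitor satisfies (21) is thus at most

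$$
\sum_{R\ge1}(2R+1)^{-\delta q/2}+\exp\big(q^{2/3}-\delta qH_n/2\big)\longrightarrow0.
$$

Some fixed choice of signatures performs at least as well as the average. ∎

## V. Tradeoffs among particle budget, number of groups, and counting intervals

For $a>0$, define

$$
E_a=\max_{1\le\ell\le n}\big\{\Psi_M^{-1}(aqH_\ell)-\ln\ell\big\}>0.
$$

Fix $\delta,\epsilon\in(0,1)$. Apply Theorem 1 with $N=K^2e^{E_{1-\delta}}$ and Theorem 2 with $N=K^2e^{E_{1+\delta}}$. For all sufficiently large $q$ and $M$, uniformly in $n$, we obtain

$$
K^2e^{E_{1-\delta}}\le B^\star_\epsilon\le N^\star_\epsilon\le K^2e^{E_{1+\delta}}.
\tag{23}
$$

### A. Particle-budget scaling with all arrival times

**Theorem 3 (The cost of $q$ exact counts).** *Fix $\epsilon\in(0,1)$, and let $M=\infty$. As $q\to\infty$, uniformly in the group size $n$,*

$$
\ln\frac{N^\star_\epsilon}{K^2}=(1+o(1))\times
\begin{cases}
\tfrac23\,b\sqrt q,&\ln n\ge b\sqrt q/3,\\[1mm]
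(6b^2qH_n)^{1/3}-\ln n,&\ln n<b\sqrt q/3.
\end{cases}
\tag{24}
$$

*The same formula holds for $B^\star_\epsilon$.*

*Proof.* Here $E_a=\max_\ell\{(6ab^2qH_\ell)^{1/3}-\ln\ell\}$. It suffices to consider subsequences on which $\ln n/\sqrt q\to\rho\in[0,\infty]$.

If $\rho=0$, then $(\ln n)^3\le2H_n(\ln n)^2=o(qH_n)$. Hence $E_a\sim(6ab^2qH_n)^{1/3}$.

If $\rho>0$, replacing $H_\ell$ by $\frac12\ln\ell$ changes $E_a$ by $O(q^{1/3})$, by (4). Successive values of $\ln\ell$ differ by at most $\ln2$. Therefore

$$
\frac{E_a}{\sqrt q}\longrightarrow\max_{0\le x\le\rho}\big\{(3ab^2x)^{1/3}-x\big\}.
$$

This limit is positive and continuous in $a$. At $a=1$, the maximizer is $\min\{\rho,b/3\}$, and the value at $b/3$ is $2b/3$.

In both cases, letting $\delta\to0$ in (23) proves (24). ∎

**Corollary 1 (Polynomial budgets and recovery of all bits).** *Under the assumptions of Theorem 3, either cost is $K^{O(1)}$ if and only if $q=O(\ln^2K)$. For $q=K$, both costs equal*

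$$
\exp\Big[(1+o(1))\Big(\frac{48\pi\tau K\ln2}{T}\Big)^{1/3}\Big].
$$

*Proof.* The right side of (24) is always $O(\sqrt q)$, which proves sufficiency.

Suppose that $q/\ln^2K\to\infty$ along a subsequence. The second case of (24) then applies. By (4), $H_n\ge\frac14\ln K$ if $q\le\sqrt K$, and $qH_n\ge\sqrt K\ln2$ otherwise. Thus $qH_n/\ln^3K\to\infty$, and the cost is not polynomial.

The last statement is (24) with $n=1$. ∎

### B. Polynomial exponents with interval counts

**Theorem 4 (Budget, groups, and counting intervals).** *Fix $\epsilon\in(0,1)$. Suppose that*

$$
q\to\infty,\qquad\frac{b\sqrt q}{\ln K}\to\theta\in[0,\infty),\qquad\frac Mq\to\mu\in(0,\infty].
$$

*Then both $N^\star_\epsilon$ and $B^\star_\epsilon$ equal $K^{\gamma+o(1)}$, where*

$$
\gamma=1+\min_{0<u\le\min\{\mu,1\}}\Big(\frac1u+\frac23\,\theta\sqrt u\Big).
\tag{25}
$$

*In particular, for $\mu\ge1$, the exponent is $2+2\theta/3$ when $\theta\le3$, and $1+(3\theta^2)^{1/3}$ when $\theta\ge3$.*

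*Proof.* By (6), $\Psi_M^{-1}(H)=\inf_{0<m\le M}\{2H/m+\frac23b\sqrt m\}$. Define

$$
Y(s,\theta,\mu)=\inf_{0<u\le\mu}\Big(\frac su+\frac23\theta\sqrt u\Big).
$$

This equals $(3\theta^2s)^{1/3}$ if $\mu=\infty$ or $3s\le\theta\mu^{3/2}$. Otherwise it equals $s/\mu+\frac23\theta\sqrt\mu$, which is at most $3s/\mu$. Thus $Y$ is jointly continuous, including at $\mu=\infty$.

Write $m=uq$ and $\ell=K^s$. Since $\ln n\sim\ln K$, (4) gives

$$
\frac{E_a}{\ln K}\longrightarrow\max_{0\le s\le1}\{Y(as,\theta,\mu)-s\}.
$$

By (23) and continuity in $a$, the limiting exponent is

$$
2+\max_{0\le s\le1}\ \inf_{0<u\le\mu}\Big\{s\Big(\frac1u-1\Big)+\frac23\theta\sqrt u\Big\}.
$$

The expression in braces is continuous, linear in $s$ on a compact interval, and convex in $1/u$. The minimax theorem allows the two operations to be exchanged. The exponent is therefore

$$
2+\inf_{0<u\le\mu}\Big\{\Big[\frac1u-1\Big]_++\frac23\theta\sqrt u\Big\}.
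$$

Values $u>1$ give no improvement, which proves (25). ∎

**Table I.** Minimum cost under either constraint as $q\to\infty$, with $\theta$ and $\mu$ as in Theorem 4.

| Observations | Regime | Minimum cost |
|---|---|---|
| All arrival times | $q=o(\ln^2K)$ | $K^2e^{(2/3+o(1))b\sqrt q}$ |
| All arrival times | $q=K$ | $e^{(1+o(1))(6b^2K\ln2)^{1/3}}$ |
| All arrival times, or $\mu\ge1$ | $\theta\le3$ | $K^{2+2\theta/3+o(1)}$ |
| All arrival times, or $\mu\ge1$ | $\theta\ge3$ | $K^{1+(3\theta^2)^{1/3}+o(1)}$ |
| Interval counts, $\mu<1$ | $\theta\mu^{3/2}\le3$ | $K^{1+1/\mu+2\theta\sqrt\mu/3+o(1)}$ |
| Interval counts, $\mu<1$ | $\theta\mu^{3/2}\ge3$ | $K^{1+(3\theta^2)^{1/3}+o(1)}$ |

## VI. Numerical values and discussion

### A. Number of counts at a given budget

The diffusion example in [1] has $\tau=0.01\,$s. At $T=1\,$s, this gives $b\approx0.501$. With all arrival times, the budget exponents $3$, $4$, and $5$ correspond to about $8.95\ln^2K$, $35.8\ln^2K$, and $84.9\ln^2K$ counts. Recovering all bits requires $\ln N^\star_\epsilon\sim(c_0K)^{1/3}$ with $c_0\approx1.045$. These are asymptotic coefficients, and they do not give guarantees for a particular finite network.

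### B. The change of regime at $K^4$

With all arrival times and $0<\theta<3$, the binding constraint in (20) hides $K^{\theta/3+o(1)}$ transmitters per group. Neither extreme choice is tight. At $\theta=3/2$, hiding one transmitter per group gives exponent $2$, and hiding all of them gives about $2.89$. The true exponent is $3$.

At $\theta=3$, the binding subset reaches the whole group on the logarithmic scale, and the budget is $K^{4+o(1)}$. Beyond this point, the entropy of the full count vector determines the exponent.

The factor $2/3$ also has a simple interpretation. The weakest of the first $q$ modes is attenuated by about $e^{-b\sqrt q}$, while their geometric mean attenuation is about $e^{-2b\sqrt q/3}$. Overlapping signatures pay only for the geometric mean.

## VII. Conclusion

For equidistant diffusive transmitters with independent equiprobable bits, we determined the logarithmic cost of a growing number of exact group counts at a fixed deadline. With all arrival times and sufficiently large groups, $q$ counts multiply the quadratic cost of one count by $\exp[(2/3+o(1))b\sqrt q]$. A polynomial budget supports order $\ln^2K$ counts, and in this range one counting interval per group attains the optimal polynomial exponent.

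The results do not determine the budget to within a constant factor, and the decoder searches over all typical count vectors. Lower-order terms, efficient decoding, growing deadlines, and unequal transmitter distances are left open.
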